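# A Short Analysis of the REDSKETCH Algorithms for Tracking Join Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the join size guarantees of Ganguly, Kesh and Saha for insert-only streams, with smaller error bounds. The proof takes the two phases of their algorithms to use independent hash tables, as the original argument implicitly requires. Their second guarantee needs a correction for small joins, which we supply as a final subtraction.

## 1 Introduction

Estimating the size of the join of two data streams in small space is a basic task in query processing. Ganguly, Kesh and Saha [7] gave two algorithms for it, REDSKETCH and REDSKETCH-A, whose errors depend on what is left of the streams once the most frequent items are removed. Their analysis takes twelve lemmas, in addition to two quoted results. We derive the guarantees from two elementary lemmas, both proved here.

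**Data Stream Model and Notation.** A stream is a sequence of updates, each adding a positive integer to the frequency of an item in $\{0,\dots,N-1\}$. Streams $R$ and $S$ have frequency vectors $f$ and $g$, with sums $m_R$ and $m_S$, and $m=m_R+m_S$. Norms are Euclidean. The join size is $J=\langle f,g\rangle$, and the self-join size is $\mathrm{SJ}(R)=\|f\|^2$.

Fix an integer $1\le k\le m$. Let $\tau_R$ be the norm of $f$ after its $k$ largest entries are set to zero, so that $\tau_R^2$ is the residual self-join size $\mathrm{SJ}^{res}(R,k)$. Define $\tau_S$ likewise, and put
$$\Gamma=m_R\tau_S+m_S\tau_R,\qquad \Lambda=\|f\|\tau_S+\tau_R\|g\|,\qquad L=\Lambda/\sqrt k .$$
If the entries of $f$ outside the top $k$ sum to $\mu$, each of them is at most $(m_R-\mu)/k$. Hence $\tau_R^2\le \mu(m_R-\mu)/k\le m_R^2/(4k)$. Averaging the resulting bound on $\tau_R\tau_S$ with its counterpart for $S$ gives
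$$\tau_R\tau_S\le \frac{\Gamma}{4\sqrt k}. \tag{1}$$

**Previous work.** Join size estimation by sketches goes back to [1, 2], and the faster hashed form is from [4, 11]. The skimmed sketches of [6] first extract sparse approximations $u$ and $v$ of $f$ and $g$. With $p=f-u$ and $q=g-v$, they then use the identity
$$J=\langle u,v\rangle+\langle u,q\rangle+\langle p,v\rangle+\langle p,q\rangle. \tag{2}$$

The algorithms of [7] use $O(\log\frac m\delta)$ hash tables of $A$ buckets. Theorem 2 of [7] (REDSKETCH, $A=64k$) and Theorem 4 of [7] (REDSKETCH-A, $A\ge64k$) state that, with probability $1-\delta$, the errors are at most
$$E_1=\frac{4\Gamma}{\sqrt k}+\frac{J}{4\sqrt k}\qquad\text{and}\qquad E_2=\min\Big(32L+\frac J2+\frac J{\sqrt k},\ (16J^2L)^{1/3}\Big),$$
respectively. The AM–GM inequality gives $32L+\frac J4+\frac J4\ge(54J^2L)^{1/3}$, so in fact $E_2=(16J^2L)^{1/3}$.

In later work, [10] estimates an inner product by that of two sparse approximations, with error in terms of $\ell_1$ tails. The algorithm of [9] estimates residual norms by subtracting CountSketch estimates from a separate sketch. JoinSketch [12] separates items by frequency to reduce variance. We know of no other proof of the bounds of [7].

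**Contributions.** The analysis of REDSKETCH-A in [7] splits $J$ over four classes of items and bounds a bias for each class. This requires a small relative error on every frequent item, hence a frequency threshold, and finally an optimization over that threshold. We observe that the four estimators correspond exactly to the four terms of (2), so *the four biases sum to zero*. It is then enough to bound $\|p\|$ and $\|q\|$. The same two lemmas give the following results, each with probability $1-\delta$ and within the space and update time bounds of [7].

- REDSKETCH has error at most $\Gamma/\sqrt k\le E_1/4$.
- REDSKETCH-A, with its parameter fixed at $\epsilon=\frac14$, has error at most $9L$. This is at most $E_2$ when $J\ge7L$.
- REDSKETCH-A without thresholds, followed by one subtraction, has error at most $\min(J,7L)\le E_2$ for every $J$.

Our statements depart from the printed ones in two respects.

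First, [7] applies a variance bound for fixed vectors to $p$ and $q$, although they are computed from the same hash functions. That step needs independence. We therefore give each phase its own tables, which doubles their number, and we make no claim about running both phases on shared tables. For the bound $E_1$ the issue can be avoided altogether, since we show that the first phase alone achieves it.

Second, the optimization in [7] is admissible only when $J\ge16L$, and the uncorrected algorithm violates $E_2$ at $J=0$ (Section 4.2). The subtraction repairs this.

The ingredients are not new. Identity (2) is from [6]. Lemma 1 is the standard analysis of [2, 3, 4, 11] (see also [8]). Lemma 2 is the usual exchange argument of sparse recovery (compare [5] and [7, Lemma 5]).

**Organization.** Section 2 reviews the data structure and contains the probabilistic part of the proof. Sections 3 and 4 treat REDSKETCH and REDSKETCH-A, and Section 5 concludes.

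## 2 Review

**Sketches.** A *table* has a pairwise independent hash function $h$ into $A$ buckets, and four-wise independent signs $x_i\in\{-1,1\}$ that are independent of $h$. It maps a vector $y$ to the vector $Cy$ with entries $(Cy)_b=\sum_{h(i)=b}x_iy_i$. A *group* consists of an odd number $s$ of independent tables $C_1,\dots,C_s$, and stores $C_tf$ and $C_tg$ for each $t$. Write
$$M(y,z)=\operatorname{median}_{t=1}^s\,\langle C_ty,C_tz\rangle .$$
Thus $M(f,g)$ is the Fast-AGMS estimate [4]. If $e_i$ is the $i$th unit vector, then $M(e_i,f)$ is the CountSketch estimate of $f_i$ [3]. By linearity, we can also evaluate $M$ on known sparse vectors, and on $f$ or $g$ minus such a vector.

Throughout, $A\ge64k$ and
$$\eta=\frac{8}{3\sqrt A}\le\frac1{3\sqrt k},\qquad \Delta_R=\eta\tau_R,\qquad \Delta_S=\eta\tau_S .$$

**Lemma 1.** *For fixed vectors $y,z$ and a fixed item $i$, each of the following fails with probability at most $e^{-s/18}$:*
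$$\text{(i)}\ \ |M(y,z)-\langle y,z\rangle|\le\eta\|y\|\|z\|,\qquad\quad \text{(ii)}\ \ |M(e_i,f)-f_i|\le\Delta_R .$$

*Proof.* The error of one table is
$$Z(y,z)=\langle Cy,Cz\rangle-\langle y,z\rangle=\sum_{j<l}(y_jz_l+y_lz_j)\,x_jx_l\,\mathbf 1[h(j)=h(l)].$$
The summands are orthogonal by four-wise independence, so
$$\mathsf E\,Z(y,z)^2=\frac1A\sum_{j<l}(y_jz_l+y_lz_j)^2\le\frac2A\|y\|^2\|z\|^2 .$$
By Chebyshev's inequality, $|Z(y,z)|>\eta\|y\|\|z\|$ has probability at most $\frac9{32}$.

For (ii), let $r$ be $f$ with its $k$ largest entries set to zero. Then $Z(e_i,f)=Z(e_i,r)$ unless one of these $k$ items, other than $i$, lands in the bucket of $i$. This has probability at most $k/A\le\frac1{64}$, and $\|r\|=\tau_R$.

In both cases a table fails with probability at most $\frac9{32}+\frac1{64}<\frac13$. The median fails only if at least half the tables do, and Hoeffding's inequality gives the claim. □

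**The two phases.** We keep two independent groups. The first supplies the CountSketch estimates $\hat f_i$ and $\hat g_i$ for items occurring in either stream. It also selects the frequent items. The *key* of an item of $R$ is the largest estimate it has received immediately after one of its own updates. A heap holds the set $H_R$ of the $k$ items with the largest keys, or all items of $R$ if there are fewer. This is possible because keys never decrease. The set $H_S$ is defined likewise. From now on, $M$ refers to the second group.

Apply Lemma 1(ii) to the at most $2m$ final estimates and the at most $m$ estimates made after updates. Frequencies and residual norms only grow along a stream, and an item has its final frequency after its last update. Hence, if none of these estimates fails,
$$\hat f_i \text{ and the key of } i \text{ in } R \text{ are within } \Delta_R \text{ of } f_i,\quad\text{and likewise for } S. \tag{3}$$

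Each algorithm below evaluates $M$ at most seven times, on vectors that do not depend on the second group. Conditioned on everything else, these vectors are fixed, so Lemma 1(i) applies. Take $s=O(\log\frac m\delta)$ with $s\ge18\ln\frac{3m+7}\delta$. Then, with probability at least $1-\delta$, both (3) and all our uses of Lemma 1(i) hold. *We assume this event in the proofs below.*

The structure occupies $O(A\log(mN)\log\frac m\delta)$ bits and takes $O(\log\frac m\delta)$ time per update.

## 3 Algorithm REDSKETCH for join size estimation

Let $F=H_R\cup H_S$. Let $u$ and $v$ equal $\hat f$ and $\hat g$ on $F$ and zero elsewhere, and put $p=f-u$ and $q=g-v$. The reduced tables of [7] are the vectors $C_tp$ and $C_tq$. The algorithm returns
$$\hat J=\hat J_0+M(p,q),\qquad\text{where }\hat J_0=\langle u,v\rangle .$$

**Theorem 1.** *For insert-only streams, $A\ge64k$ and two independent groups of $s=O(\log\frac m\delta)$ tables, with probability at least $1-\delta$,*
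$$|\hat J-J|\le\frac{\Gamma}{\sqrt k}\qquad\text{and}\qquad|\hat J_0-J|\le\frac{2\Gamma}{\sqrt k}.$$

Both bounds are at most $E_1$, and $\hat J_0$ uses only the first group.

**Analysis.** We need to know that selecting items by their keys is nearly as good as selecting them by their frequencies.

**Lemma 2.** *Under (3), the restriction of $f$ to the items outside $H_R$ has norm at most $\tau_R+2\sqrt k\,\Delta_R\le\frac53\tau_R$. The same holds for $S$.*

*Proof.* If $R$ has at most $k$ distinct items, the restriction is zero. Otherwise, let $P$ be the set of the $k$ most frequent items, and pair each $i\in P\setminus H_R$ with a distinct $j\in H_R\setminus P$. The key of $i$ is at most that of $j$, so $0\le f_i\le f_j+2\Delta_R$. Thus the entries outside $H_R$ are obtained from the entries outside $P$ by replacing at most $k$ of them, each with a non-negative value at most $2\Delta_R$ larger. The triangle inequality completes the proof. □

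*Proof (Of Theorem 1).* On $F$ we have $|p_i|\le\Delta_R$, and outside $F$ we have $p_i=f_i$. Since $|F|\le2k$, Lemma 2 gives
$$\|p\|^2\le2k\Delta_R^2+\tfrac{25}9\tau_R^2\le3\tau_R^2 .$$
The same holds for $q$, so $\|p\|\|q\|\le3\tau_R\tau_S$. As $u$ and $v$ are supported on $F$,
$$|\langle u,q\rangle|+|\langle p,v\rangle|\le(m_R+2k\Delta_R)\Delta_S+(m_S+2k\Delta_S)\Delta_R\le\frac\Gamma{3\sqrt k}+\frac49\tau_R\tau_S .$$
By (2), the only remaining error in $\hat J$ is $|M(p,q)-\langle p,q\rangle|\le\eta\|p\|\|q\|\le\tau_R\tau_S$. The only remaining error in $\hat J_0$ is $|\langle p,q\rangle|\le3\tau_R\tau_S$. By (1), the totals are at most $\frac{25}{36}\Gamma/\sqrt k$ and $\frac{43}{36}\Gamma/\sqrt k$, respectively. □

## 4 Algorithm REDSKETCH-A

This algorithm uses an estimate of the residual self-join size, which we treat first.

### 4.1 Estimating $\mathrm{SJ}^{res}(k)$

Let $w$ be obtained from $f$ by subtracting $\hat f_i$ at each $i\in H_R$. The estimate is $\widehat{\mathrm{SJ}}{}^{res}(R,k)=M(w,w)$. The second assertion below is the guarantee of [7, Theorem 3].

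**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta$,*
$$\tfrac23\tau_R^2\le M(w,w)\le\tfrac{16}3\tau_R^2 .$$
*If $0<\epsilon\le1$ and $A\ge1600k/\epsilon^2$, then also $|M(w,w)-\tau_R^2|\le\epsilon\tau_R^2$.*

*Proof.* Since $w$ differs from $f$ in at most $k$ entries, $\|w\|\ge\tau_R$. By (3) and Lemma 2, $\|w\|\le\tau_R+3\sqrt k\,\Delta_R$. Lemma 1(i) now gives
$$(1-\eta)\,\tau_R^2\le M(w,w)\le(1+\eta)(1+3\eta\sqrt k)^2\,\tau_R^2 .$$
For the first assertion, use $\eta\le\eta\sqrt k\le\frac13$. For the second, use $\eta\sqrt k\le\epsilon/15$ and $(1+\epsilon/5)^3\le1+\epsilon$. □

### 4.2 Estimating join size using algorithm REDSKETCH-A

Given thresholds $\theta_R,\theta_S\ge0$, let $u$ equal $\hat f$ on $\{i\in H_R:\hat f_i\ge\theta_R\}$ and zero elsewhere. Define $v$ likewise from $\hat g$, $H_S$ and $\theta_S$, and put $p=f-u$ and $q=g-v$. The algorithm returns
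$$\hat J=\langle u,v\rangle+M(u,q)+M(p,v)+M(p,q). \tag{4}$$
These four terms are called $\hat J_{d,d}$, $\hat J_{d,s}$, $\hat J_{s,d}$ and $\hat J_{s,s}$ in [7]. The thresholds used there are
$$\theta_R=\frac65\Big(1+\frac2\epsilon\Big)\cdot8\,\bigg(\frac{\widehat{\mathrm{SJ}}{}^{res}(R,A/8)}A\bigg)^{1/2} \tag{5}$$
and its analogue for $S$. Here $\epsilon$ is a parameter, and the residual estimates are accurate to a factor $1\pm\frac18$. Theorem 2 provides such estimates from separate tables of $O(A)$ buckets.

For the corrected estimator, compute $\hat J$ with $\theta_R=\theta_S=0$ and return
$$J^*=\max(0,\ \hat J-2\hat L).$$
Here $\hat L$ is obtained from the formula for $L$ by replacing $\|f\|^2$ and $\|g\|^2$ with $M(f,f)$ and $M(g,g)$, and $\tau_R^2$ and $\tau_S^2$ with the estimates of Section 4.1. This needs no further tables.

**Theorem 3.** *For insert-only streams, $A\ge64k$ and independent groups of $s=O(\log\frac m\delta)$ tables, each of the following holds with probability at least $1-\delta$.*

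1. *For fixed thresholds $\theta_R\le\lambda\tau_R/\sqrt k$ and $\theta_S\le\lambda\tau_S/\sqrt k$, where $\lambda\ge0$, we have $|\hat J-J|\le\frac23(2+\lambda)L$.*
2. *For the thresholds (5) with $0<\epsilon\le\frac14$, we have $|\hat J-J|\le 9L/(4\epsilon)$.*
3. *For every value of $J$, we have $|J^*-J|\le\min(J,7L)\le E_2$.*

With $\epsilon=\frac14$, part 2 gives error $9L$, which is at most $E_2$ for $J\ge7L$ because $9^3\le16\cdot7^2$. Part 2 also covers the choice $\epsilon=(L/4J)^{1/3}$ of [7] whenever that choice lies in $(0,\frac14]$, since then $E_2=L/\epsilon^2$.

*Proof (Of Theorem 3).* Part 1. Subtract (2) from (4) and apply Lemma 1(i):
$$|\hat J-J|\le\eta\,\big(\|u\|\|q\|+\|p\|\|v\|+\|p\|\|q\|\big). \tag{6}$$
On $H_R$ we have $|p_i|\le\theta_R+\Delta_R$, whether or not $i$ passes the threshold. With $c=2+\lambda$, Lemma 2 therefore gives
$$\|p\|\le\tau_R+2\sqrt k\,\Delta_R+\sqrt k\,(\theta_R+\Delta_R)\le c\,\tau_R .$$
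Moreover, both $\|u\|$ and $\|p\|$ are at most $\|f\|+\sqrt k\,\Delta_R\le\frac43\|f\|$. The corresponding bounds hold for $v$ and $q$.

Hence the first two products in (6) are at most $\frac43c\|f\|\tau_S$ and $\frac43c\,\tau_R\|g\|$. The third product obeys both of these bounds, and so is at most their average. The total is at most $2c\Lambda$, and $2c\eta\Lambda\le\frac23cL$.

Part 2. Condition on the separate tables, and replace $\delta$ by $\delta/3$ to allow for their failure. Since $A\ge64k$, the residual estimate in (5) is at most $\frac98\tau_R^2$. So part 1 applies with
$$\lambda=\frac65\Big(1+\frac2\epsilon\Big)\sqrt{9/8}\le\frac{23}{8\epsilon},\qquad\text{and then}\qquad 2+\lambda\le\frac{27}{8\epsilon}.$$

Part 3. Part 1 with $\lambda=0$ gives $|\hat J-J|\le\frac43L$. By Lemma 1(i), $M(f,f)$ and $M(g,g)$ are accurate to a factor $1\pm\frac13$. Together with Theorem 2, this gives $\frac23L\le\hat L\le\frac83L$. Hence $J-\frac{20}3L\le\hat J-2\hat L\le J$, and so
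$$0\le J-J^*\le\min(J,7L)\le(7J^2L)^{1/3}\le E_2 .\qquad\square$$

**Why the correction is needed.** When $J=0$, the bound $E_2=0$ demands an exact answer. Take $k=1$, $A=64$, $\delta=\frac14$ and fully random hash functions and signs. Let $R$ and $S$ consist of disjoint sets of $n$ items of frequency one, with $n$ large and odd.

With probability at least $\frac34$, the thresholds (5) exceed $\sqrt n$, whatever the value of $\epsilon>0$, while all frequency estimates are at most $1+\sqrt n/3$. Then $u=v=0$, and $\hat J$ is one of the numbers $\langle C_tf,C_tg\rangle$.

Since $n$ is odd, $C_tf$ has a nonzero bucket. Given everything else, $\langle C_tf,C_tg\rangle$ vanishes for at most one value of the sum of the signs of the items of $S$ in that bucket. The number of these items is binomial with mean $n/64$, so this has probability $O(n^{-1/2})$. Thus $\Pr\{\hat J=0\}\le\frac14+O(s/\sqrt n)$, which is less than $1-\delta$ for $s=O(\log n)$.

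## 5 Conclusions

For insert-only streams and independent phases, the guarantees of [7], corrected for small joins, follow from one variance computation, one exchange argument and identity (2). The error of REDSKETCH-A with a constant parameter is $O(\Lambda/\sqrt k)$, and its thresholds can be dropped.

The insert-only assumption served only to maintain the heaps and to count the estimates. If deletions are allowed and the final frequencies are non-negative, one can use the final estimates of all $N$ items as keys. The same proofs then apply with $s=O(\log\frac N\delta)$.
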